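\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{An Elementary Proof of the $4/3$ Bound for the \\ Random Chinese Postman Tour}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Gal's search game a \emph{Searcher} leaves the root of a finite connected network at unit speed to look for an immobile \emph{Hider}. Lidbetter proved that if she follows a shortest tour of the network in a random direction, her worst-case expected search time is at most $4/3$ times the optimum. His proof relies on Gal's theorem on weakly Eulerian networks and on a theorem of Bermond, Jackson and Jaeger on postman tours. We give a short proof that uses neither. The lower bound on the value comes from a symmetric contest between two Hiders, each wanting to be found last. The upper bound on the tour comes from slightly shortening the arcs at one node, chosen by an exchange argument of Seb\H{o}. The only theorems we quote are Euler's theorem on tours and the minimax theorem for finite games.
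\end{abstract}

\noindent{\bf Keywords:} search games; networks; Chinese Postman Tour; symmetric games

\section{Introduction}
\label{sec:intro}

Gal \cite{Gal79}, following a suggestion of Isaacs \cite{Isaacs}, studied a game in which a {\em Hider} selects a point of a network and a {\em Searcher} walks from a given {\em root} until she reaches it. She pays the time taken, and the value $V$ of the game is the best expected time that she can guarantee by randomizing.

One strategy is always at hand. A shortest closed walk covering the network is called a {\em Chinese Postman Tour} ({\em CPT}), and letting a fair coin decide its direction gives a {\em Random Chinese Postman Tour} ({\em RCPT}). This strategy is optimal on trees and on Eulerian networks \cite{Gal79}. After work of Reijnierse and Potters \cite{RP}, Gal \cite{Gal01} proved that it is optimal exactly on the {\em weakly Eulerian} networks, those in which deleting the bridges leaves every degree even. On other networks optimal play can be intricate. For two nodes joined by three unit arcs the value is $(4+\ln 2)/3$ \cite{Pavlovic}, whereas a RCPT guarantees $2$.

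Lidbetter \cite{Lidbetter} proved that a RCPT never loses more than a factor of $4/3$. Let $\mu_1$ be the total length of the bridges, $\mu_2$ that of the other arcs, and $\bar\mu$ that of a CPT. He deduced his theorem from the inequalities
\begin{equation}
V \ge \mu_1+\tfrac12\mu_2 \qquad\text{and}\qquad \bar\mu \le 2\mu_1+\tfrac43\mu_2,
\label{eq:two}
\end{equation}
each of which he reduced to a substantial earlier result. For the first, he identifies nodes until the network is weakly Eulerian and applies Gal's theorem. That theorem builds on the solution of the game on trees by the recursively defined Equal Branch Density distribution (see \cite{AG} and \cite{Alpern}). For the second, he approximates the bridgeless parts of the network by unweighted graphs and applies a bound of Bermond, Jackson and Jaeger \cite{BJJ}. The standard proofs of that bound use a polyhedral theorem. One either reduces to cubic graphs and applies Edmonds' description of the matching polytope \cite{Edmonds}, or checks that the constant vector $1/3$ satisfies the Edmonds--Johnson inequalities for $T$-joins \cite{EJ}, as in \cite[Proposition 14]{DLPV}.

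In this paper we keep Lidbetter's two inequalities and prove both directly, for every finite connected network. For the first, we fix the Searcher's mixed strategy and let two Hiders compete to be found last. By symmetry some hiding strategy wins at least half the time against any rival. Against this strategy the Searcher must spend on each arc, in expectation, a time at least half its length, and on each bridge a time at least its whole length. There is no induction, no reduction to trees and no hiding distribution to compute. For the second, we take a shortest counterexample and shorten it further at one node. The constant $4/3$ appears because a node of odd degree either lies at the end of a bridge or meets at least three arcs. No matching theory is needed, and arbitrary lengths and bridges are handled in the same step.

Both arguments have antecedents. An optimal strategy in a symmetric contest of pairwise comparisons is known in social choice as a {\em maximal lottery} (Kreweras \cite{Kreweras}, Fishburn \cite{Fishburn}), although we know of no earlier use of it in Gal's game. The choice of the node, Proposition~\ref{prop:node} below, is a form of the observation behind Seb\H{o}'s proof \cite{Sebo} of Seymour's theorem on $T$-joins, and we include its proof. Seb\H{o} works in a bipartite graph, contracts the arcs at this node, and must then show that optimality survives the contraction. Shortening the arcs only slightly avoids that step.

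For the wider theory of search games we refer to Alpern and Gal \cite{AG}. Related later work includes approximate solutions for expanding search \cite{AL} and search on networks whose arcs are available at random \cite{GS}.

\section{Preliminaries}
\label{sec:prelim}

A {\em network} $Q$ is a finite connected multigraph, loops allowed, whose arcs are intervals of positive length, together with a root node $O$. We write $\mu(a)$ for the length of an arc $a$ and $\mu(J)$ for the total length of a set $J$ of arcs. An arc is a {\em bridge} if removing its interior disconnects $Q$. The quantities $\mu_1$, $\mu_2$ and $\bar\mu$ are as in the Introduction.

A {\em search strategy} is a path $S:[0,\infty)\to Q$ of speed at most $1$ with $S(0)=O$. For a point $H$ of $Q$, possibly inside an arc, the {\em search time} $T(S,H)$ is the time of the first visit of $S$ to $H$, or $\infty$ if there is none. A {\em mixed search strategy} $s$ is a probability distribution on search strategies, and $T(s,H)$ is the corresponding expected search time. The value of the game is
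\[
V=\inf_s\,\sup_{H\in Q}T(s,H).
\]

Fix any CPT, started at $O$, and let $T_{RCPT}$ be the supremum of $T(s,H)$ over $H$ when $s$ is the associated RCPT. A point passed at time $t$ in one direction is passed at time $\bar\mu-t$ in the other, so
\begin{equation}
T_{RCPT}\le\bar\mu/2.
\label{eq:half}
\end{equation}

We use two classical facts. The first is Euler's theorem: a connected multigraph with all degrees even has a closed walk using each arc exactly once. The second is the symmetric case of the minimax theorem \cite{vN}: if a finite square matrix satisfies $p_{ij}+p_{ji}=1$ for all $i,j$, then some probability vector $h$ satisfies $\sum_i h_ip_{ij}\ge 1/2$ for all $j$. In words, in a finite symmetric contest with one winner, some mixed strategy wins with probability at least $1/2$ against every strategy of the rival.

\section{Gal's classic game}
\label{sec:Gal}

The result to be proved is the following.

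\begin{thm}[Theorem 3 of \cite{Lidbetter}]
\label{thm:main}
On every network, every RCPT satisfies $T_{RCPT}\le(4/3)V$.
\end{thm}

We deal first with the value of the game.

\begin{lemma}
\label{lemma:value}
Every network satisfies $V\ge\mu_1+\mu_2/2$.
\end{lemma}

\begin{proof}
Fix a mixed search strategy $s$ with $\sup_H T(s,H)<\infty$, and let $S$ be drawn from $s$. Consider the following contest between two Hiders. Each picks a {\em site}, which is either a node or an arc that is not a bridge. One who picks an arc is placed uniformly at random in its interior. The Hider whom $S$ finds later wins, and a fair coin settles ties. All random choices, including that of $S$, are independent.

The contest is finite and symmetric, so some mixed strategy $h$ wins with probability at least $1/2$ against every rival. Let the first Hider use $h$, let $H$ be his position, and let $W$ be the event that he wins. Let $t_a$ be the time that $S$ spends in the interior of the arc $a$ before finding $H$. This does not depend on the rival, so we may bound $\E t_a$ using a different rival for each arc.

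Suppose $a$ is not a bridge, and let the rival pick $a$. For $W$ to occur, the rival must lie in the part of $a$ visited by time $T(S,H)$, and this part has length at most $t_a$. Hence
\[
\E t_a\ge\mu(a)\Pr(W)\ge\mu(a)/2.
\]

Suppose $a$ is a bridge. Removing its interior leaves a component $A$ containing $O$ and another component $B$, and each site lies in one of them. Let the rival use $h$ conditioned on $B$, or any node of $B$ if $\Pr(H\in B)=0$. Given $H\in B$, the two Hiders have the same distribution, so $\Pr(H\in B)=2\Pr(W,\,H\in B)$. If $H\in B$, the Searcher must cross $a$ to find $H$. If $H\in A$ and $W$ occurs, she must cross $a$ to find the rival and cross it again to find $H$. Hence
\[
\E t_a\ge\mu(a)\Pr(H\in B)+2\mu(a)\Pr(W,\,H\in A)=2\mu(a)\Pr(W)\ge\mu(a).
\]

Summing over the arcs gives $\sup_{x\in Q}T(s,x)\ge\E\,T(S,H)\ge\sum_a\E t_a\ge\mu_1+\mu_2/2$.
\end{proof}

We turn to the length of a CPT, describing a walk by the arcs that it uses twice. Symmetric difference is denoted by $\sd$.

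\begin{definition}
For a node $v$, a set $J$ of arcs is a {\em $v$-set} if, after the arcs of $J$ are duplicated in $Q$, the set of nodes of odd degree is $\{O\}\sd\{v\}$.
\end{definition}

In particular, an $O$-set is one whose duplication makes all degrees even. One exists: pair off the nodes of odd degree, join each pair by a path, and take the symmetric difference of these paths. Let $\tau$ be the length of a shortest $O$-set. By Euler's theorem,
\begin{equation}
\bar\mu\le\mu_1+\mu_2+\tau.
\label{eq:euler}
\end{equation}
The node in the next proposition is the place where a postman would finish if he did not have to return to $O$.

\begin{proposition}[after Seb\H{o} \cite{Sebo}]
\label{prop:node}
Every network has a node $b$ such that each shortest $O$-set contains at most one arc incident to $b$.
\end{proposition}

\begin{proof}
Choose a node $b$ and a $b$-set $K$ so that $\mu(K)$ is least over all such pairs. Let $J$ be any shortest $O$-set. In the subgraph $J\sd K$ the nodes of odd degree are those of $\{O\}\sd\{b\}$, so this subgraph contains a simple path $P$ from $O$ to $b$ (empty if $b=O$). Then $J\sd P$ is a $b$-set and $K\sd P$ is an $O$-set. Each arc of $P$ lies in exactly one of $J$ and $K$, so
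\[
\mu(J\sd P)+\mu(K\sd P)=\mu(J)+\mu(K).
\]
Since $\mu(K\sd P)\ge\mu(J)$, we get $\mu(J\sd P)\le\mu(K)$. If $J\sd P$ contained an arc from $b$ to some node $v$, deleting it would give a $v$-set shorter than $K$. So $J$ and $P$ have the same arcs at $b$, and $P$ has at most one.
\end{proof}

\begin{lemma}
\label{lemma:tour}
Every network satisfies $\bar\mu\le2\mu_1+(4/3)\mu_2$.
\end{lemma}

\begin{proof}
By (\ref{eq:euler}) it suffices to show that $f:=\tau-\mu_1-\mu_2/3$ is at most $0$. Suppose that $f=\delta>0$ for some network. Keep its graph fixed and regard $f$ as a continuous function of nonnegative arc lengths. The length vectors with $f\ge\delta$ form a nonempty closed set, so we may choose one of least total length.

Contract the arcs of length zero one at a time (for a loop, this means deleting it). A contraction does not change which of the other arcs are bridges. Also, the new $O$-sets are exactly the old ones with the contracted arc omitted: a new $O$-set leaves the two ends of that arc with equal parity, and if both are odd we add the arc. So $f$ is unchanged as a function of the remaining lengths. We now have a network with positive lengths and $f\ge\delta$, in which any shortening of arcs lowers $f$. It has more than one node, since $\tau>0$.

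Take $b$ as in Proposition~\ref{prop:node}, and let $k\ge1$ be the number of arcs at $b$ other than loops. A shortest $O$-set contains at most one of these arcs and makes the degree of $b$ even. It therefore contains none of them if $k$ is even, and exactly one if $k$ is odd. Shorten each of the $k$ arcs by $\varepsilon>0$. As there are finitely many $O$-sets, we can take $\varepsilon$ so small that all lengths stay positive and no further $O$-set becomes shortest. There are three cases.
\begin{itemize}
\item If $k$ is even, then $\tau$ is unchanged and $\mu_1+\mu_2/3$ falls.
\item If $k=1$, the shortened arc is a bridge, so $\tau$ and $\mu_1+\mu_2/3$ both fall by $\varepsilon$.
\item If $k\ge3$ is odd, then $\tau$ falls by $\varepsilon$ and $\mu_1+\mu_2/3$ falls by at least $k\varepsilon/3\ge\varepsilon$.
\end{itemize}
In no case is $f$ lowered, which is a contradiction.
\end{proof}

Combining (\ref{eq:half}) with Lemmas~\ref{lemma:tour} and~\ref{lemma:value} completes the proof of Theorem~\ref{thm:main}:
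\[
T_{RCPT}\le\frac{\bar\mu}{2}\le\mu_1+\frac23\mu_2\le\frac43\Big(\mu_1+\frac12\mu_2\Big)\le\frac43V.
\]

\section{Conclusion}

We have derived the $4/3$ bound in Gal's game from Euler's theorem and the finite minimax theorem. Since both inequalities in (\ref{eq:two}) are proved in full, the argument also gives the finer estimate
\[
\frac{T_{RCPT}}{V}\le\frac{\mu_1+2\mu_2/3}{\mu_1+\mu_2/2}
\]
of \cite{Lidbetter} for every network with at least one arc. The half of Gal's theorem that the original proof takes as an input is now a consequence. In a weakly Eulerian network the bridges form an $O$-set, so (\ref{eq:half}), (\ref{eq:euler}) and Lemma~\ref{lemma:value} give $T_{RCPT}\le\mu_1+\mu_2/2\le V$.

The hiding strategy in Lemma~\ref{lemma:value} depends on the Searcher's mixed strategy, so Gal's construction remains useful when an explicit strategy is wanted. We have not considered whether $4/3$ is the least possible constant, nor the separate results of \cite{Lidbetter} on find-and-fetch search. It would be interesting to know whether a contest between two Hiders gives useful bounds in that game too.

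\end{document}
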